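# Well-conditioned convex functions are sections and projections of M-convex and L-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that every strongly convex function on $\mathbb R^n$ with Lipschitz gradient is both a linear section and a linear projection of a single L-convex function in finitely many variables, and likewise of a single M-convex function. The representations are exact, the linear maps depend only on $n$ and the condition number $\kappa$, and there is a counterpart in integer variables. For fixed $n\ge2$, the worst-case number of continuous variables needed for such a two-sided representation (a retract) has order $\kappa^{(n-1)/2}$. Neither strong convexity nor the Lipschitz condition can be dropped.

**Keywords:** Discrete convex analysis, convex function, submodular function, gross substitutes, extended formulation.

## 1. Introduction

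Discrete convex analysis [11] is built on two conjugate classes of functions. L-convex functions are defined through submodularity, and M-convex functions through an exchange axiom. Both exist in integer and in continuous variables [13]. In economics the exchange axiom appears as the gross substitutes property [8].

A function that belongs to neither class may enter one after a linear transformation. This is how Zipkin [18] finds L$^\natural$-convexity in inventory models, and changes of basis are also used in the theory of demand types [1]. The operations that preserve the two classes are surveyed in [12], and Iwamasa [9] has recently extended the theory to other root systems.

In this paper we ask which convex functions can be obtained from the two classes by linear maps, if finitely many extra variables are allowed. Some cases are elementary. A sum of convex functions of linear forms, such as a convex quadratic, comes from a separable function. A maximum of $m$ affine functions comes from the L-convex function $\max_i p_i$. For a general function these devices give only approximations, with more and more variables. There are also obstructions. Murota and Shioura [14] proved that closed proper M-convex and L-convex functions are continuous on their effective domains, which are locally simplicial, and these properties pass to restrictions to subspaces.

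We show that for well-conditioned functions there is no obstruction. Let $f$ and $g$ be functions on $\mathbb R^n$ and $\mathbb R^m$ with values in $\mathbb R\cup\{+\infty\}$. We call $f$ a *section* of $g$ if $f(x)=g(Ax)$ for a matrix $A$, and a *projection* of $g$ if $f(x)=\inf\{g(p)\mid Bp=x\}$ for a matrix $B$. We call $f$ a *retract* of $g$ *via* $(A,B)$ if both hold and $BA=I$, that is, if

$$BA=I,\qquad g(Ax)=f(x)\quad(x\in\mathbb R^n),\qquad g(p)\ge f(Bp)\quad(p\in\mathbb R^m).$$

A function $f:\mathbb R^n\to\mathbb R$ is *$\kappa$-conditioned* if, for some $\mu>0$, it is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient. We assume $n\ge2$ throughout. The main results are the following.

**Theorem 1.1.** *For every $n$ and $\kappa\ge1$ there are an integer $m\le6(9\sqrt\kappa)^{n-1}$ and rational matrices $A,B$ such that every $\kappa$-conditioned function on $\mathbb R^n$ is*

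(i) *a retract via $(A,B)$ of a finite-valued L-convex function on $\mathbb R^m$, and*

(ii) *a retract via $(B^{\mathrm T},A^{\mathrm T})$ of a closed proper M-convex function on $\mathbb R^m$.*

**Theorem 1.2.** *For every $n$ and $\kappa\ge1$ there are an integer $m\le6(13\sqrt\kappa)^{n-1}$, an integer matrix $A'$ and a rational matrix $B'$ with $B'A'=I$ such that the following holds. For every $\kappa$-conditioned $f$ on $\mathbb R^n$ there is an M-convex function $F$ on $\mathbb Z^m$ with*

$$f(y)=F(A'y)=\min\{F(z)\mid z\in\mathbb Z^m,\ B'z=y\}\qquad(y\in\mathbb Z^n).$$

*The same holds, with other matrices, for L-convex functions on $\mathbb Z^m$.*

Thus a well-conditioned concave valuation, whatever its complementarities, is a substitutes valuation evaluated on combinations of $n$ fixed bundles with entries of either sign.

**Theorem 1.3.** *Let $\kappa>1$ and $K=(\kappa+1)/(2\sqrt\kappa)$. There is a $\kappa$-conditioned function $f$ on $\mathbb R^n$ with the following properties.*

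(i) *If $f$ is a retract of a closed proper L-convex or M-convex function on $\mathbb R^m$, then $m\ge K^{n-1}$.*

(ii) *If $f$ is a section of a closed proper L-convex function on $\mathbb R^m$, or a projection of a closed proper M-convex function on $\mathbb R^m$, then $m^2\ge K^{\lfloor n/2\rfloor}$.*

The best $m$ in Theorem 1.1 therefore lies between $(\sqrt\kappa/2)^{n-1}$ and $6(9\sqrt\kappa)^{n-1}$, even if the matrices may depend on $f$. We prove no lower bound for mere projections of L-convex functions or mere sections of M-convex functions.

Two further results concern the scope of Theorem 1.1. For sections with compact domain and positive definite Hessian, the obstruction of [14] is the only one (Theorem 3.4). For nonsmooth functions there is an additional, arithmetic obstruction (Theorem 3.5).

The proofs use several known ideas. Integrals of convex functions of a gradient are submodular. They are basic examples of nonlinear Dirichlet forms [2, 4], and elimination of variables in such forms is studied in [3]. Our reduction to finitely many variables is inspired by Eshelby's observation that the field inside an ellipsoidal inclusion is uniform [6]. It uses Tchakaloff's positive cubature [17] and a classical squared-polynomial kernel on the sphere (cf. [7]). The closest earlier result known to us is the linear theory of Motzkin and Wasow [10] on difference schemes of positive type, whose obstruction also underlies Theorem 1.3 (ii).

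## 2. Preliminaries

### 2.1. M-convex and L-convex functions

Let $N=\{1,\dots,m\}$. We write $\chi_S$ for the characteristic vector of $S\subseteq N$, and put $\chi_i=\chi_{\{i\}}$, $\mathbf 1=\chi_N$ and $z(S)=\sum_{i\in S}z_i$. The conjugate of $f$ is $f^\bullet(y)=\sup_x\{x\cdot y-f(x)\}$.

A convex function $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is *L-convex* if, for some $r\in\mathbb R$,

$$g(p)+g(q)\ge g(p\vee q)+g(p\wedge q),\qquad g(p+\alpha\mathbf 1)=g(p)+\alpha r$$

for all $p,q,\alpha$. A convex function $F:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is *M-convex* if, whenever $z,z'\in\operatorname{dom}F$ and $z_i>z'_i$, there is $j$ with $z_j<z'_j$ such that

$$F(z)+F(z')\ge F(z-\alpha(\chi_i-\chi_j))+F(z'+\alpha(\chi_i-\chi_j))$$

for all small $\alpha\ge0$. On $\mathbb Z^m$ the two classes are defined by the same conditions with $\alpha=1$.

The L$^\natural$-convex and M$^\natural$-convex classes contain these classes. By definition, each of their members is a retract of an L-convex or M-convex function with one more variable. Our results therefore apply to them, with $m+1$ in place of $m$ in the lower bounds.

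**Theorem 2.1** ([13, Theorem 1.1]). *Conjugation is a bijection between closed proper M-convex functions and closed proper L-convex functions on $\mathbb R^m$.*

**Theorem 2.2** ([14, Theorems 3.4, 3.5 and 4.2]). *The effective domain $D$ of a closed proper M-convex or L-convex function is locally simplicial: near each of its points it coincides with a finite union of simplices contained in $D$. In the L-convex case, the closure of $D$ is defined by the inequalities $p_j-p_i\le\sup_{q\in D}(q_j-q_i)$.*

We use the following standard facts from [11, Chapters 4 and 7]. The Lovász extension of a submodular set function is L-convex. If $g$ is finite and L-convex, then $\partial g(p)$ is the base polytope of the submodular function $S\mapsto g'(p;\chi_S)$. This polytope is integral when the set function is integer-valued.

**Theorem 2.3** ([11, Theorems 6.30 and 6.43]). *Let $F$ be a convex function that is finite on the hyperplane $z(N)=0$ and $+\infty$ elsewhere. If $\arg\min_z\{F(z)-p\cdot z\}$ is an integral base polytope for every $p$, then the restriction of $F$ to $\mathbb Z^m$ is M-convex.*

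### 2.2. Facts from convex analysis

For $0<\mu\le\mu'$, let $\mathcal C(\mu,\mu')$ be the set of functions $f:\mathbb R^n\to\mathbb R$ for which $f-\frac\mu2|\cdot|^2$ and $\frac{\mu'}2|\cdot|^2-f$ are convex. The $\kappa$-conditioned functions are the members of the sets $\mathcal C(\mu,\kappa\mu)$. By [16, Proposition 12.60],

$$f\in\mathcal C(\mu,\mu')\ \Longrightarrow\ f^\bullet\in\mathcal C(1/\mu',1/\mu).\tag{2.1}$$

**Lemma 2.4.** *If $f$ is the projection of $g$ by $B$, then $f^\bullet(y)=g^\bullet(B^{\mathrm T}y)$. If $f$ is a retract of $g$ via $(A,B)$, then $f^\bullet$ is a retract of $g^\bullet$ via $(B^{\mathrm T},A^{\mathrm T})$.*

*Proof.* Both sides of the first identity equal $\sup_p\{y\cdot Bp-g(p)\}$. For a retract we also have $g^\bullet(z)\ge\sup_x\{z\cdot Ax-g(Ax)\}=f^\bullet(A^{\mathrm T}z)$. □

## 3. Representation by M-/L-convex Functions

Let $\Omega$ be the closed unit ball of $\mathbb R^n$. For a finite convex function $h$, the mean of $h(\nabla u)$ over $\Omega$ is an L-convex function of the infinitely many values of $u$. At a linear function with slope $\xi$ it equals $h(\xi)$. We shall join the boundary of $\Omega$ to finitely many terminals by linear resistors and then minimize over $u$. The resistors are chosen so that linear data at the terminals produce a linear minimizer.

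Let $0<\lambda<1$. A *$\lambda$-coupling of size $m$* consists of unit vectors $\omega_1,\dots,\omega_m\in\mathbb R^n$ and a pair of random variables $(J,\Theta)$. Here $J\in N$ has probabilities $w_i>0$, the vector $\Theta$ is uniform on the unit sphere, and

$$\mathbb E[\Theta\mid J]=\lambda\omega_J,\qquad\mathbb E[\omega_J\mid\Theta]=\lambda\Theta.\tag{3.1}$$

These conditions give $\mathbb E[\omega_J]=0$. Computing $\mathbb E[\Theta\omega_J^{\mathrm T}]$ in two ways gives

$$n\mathbb E[\Theta\Theta^{\mathrm T}]=n\mathbb E[\omega_J\omega_J^{\mathrm T}]=I,\qquad n\mathbb E[\Theta\omega_J^{\mathrm T}]=\lambda I.\tag{3.2}$$

Define $A$ and $B$ by

$$(Ax)_i=\omega_i\cdot x,\qquad Bp=n\sum_{i\in N}w_ip_i\omega_i.\tag{3.3}$$

Then $BA=I$ and $B\mathbf 1=0$.

**Theorem 3.1.** *Given a $\lambda$-coupling with $1-\lambda^2<1/\kappa$, every $\kappa$-conditioned function is a retract via (3.3) of a finite L-convex function $g$ satisfying $g(p+\alpha\mathbf 1)=g(p)$.*

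*Proof.* See Section 4.1. □

**Theorem 3.2.** *For every $\kappa\ge1$ there is a $\lambda$-coupling with $1-\lambda^2<1/\kappa$, of size at most $6(9\sqrt\kappa)^{n-1}$, in which all $\omega_i$ and $w_i$ are rational.*

*Proof.* See Section 4.2. □

These two theorems give Theorem 1.1 (i). For (ii), apply (i) to $f^\bullet$, which is $\kappa$-conditioned by (2.1), and use Lemma 2.4 and Theorem 2.1.

The L-convex case of Theorem 1.2 also follows. Choose a positive integer $q$ with $qA$ integral, and take $G(p)=g(p/q)$, $A'=qA$ and $B'=B/q$. The M-convex case needs a further argument, because M-convexity is not preserved by restriction to $\mathbb Z^m$. It is proved in Section 4.3, and Theorem 1.3 is proved in Section 4.4.

**Example 3.3.** With $G$ as above, put $a_i=q\omega_i\in\mathbb Z^n$. Assign to $u:\mathbb Z^n\to\mathbb R$ the local energies $G(u(s+a_1),\dots,u(s+a_m))$ for $s\in\mathbb Z^n$. If $u(s)-x\cdot s$ is periodic, then $G(p)\ge f(Bp/q)$ and Jensen's inequality show that the mean energy is at least $f(x)$. Equality holds for $u(s)=x\cdot s$. Hence every well-conditioned $f$ is exactly the effective energy of a translation-invariant submodular lattice model of finite range. This is a nonlinear variational analogue of the schemes in [10]. □

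We next consider functions outside the class of Theorem 1.1. Write $\delta_C$ for the indicator function of a set $C$.

**Theorem 3.4.** *Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $f$ be $C^2$ with positive definite Hessian on a neighborhood of $C$. The following are equivalent.*

(a) *$f+\delta_C$ is a section of a closed proper L-convex function.*

(b) *$f+\delta_C$ is a section of a closed proper M-convex function.*

(c) *$C$ is a polytope.*

*Proof.* See Section 4.5. □

**Theorem 3.5.** *Let $\varphi:\mathbb R\to\mathbb R$ be strongly convex and nondifferentiable on a dense set, and put*

$$f_\tau(y)=\varphi(y_1)+\varphi(y_2)+\varphi(y_1+y_2)+\varphi(y_1+\tau y_2).$$

(i) *If $\tau=-1$, then $f_\tau$ is a projection of a closed proper M-convex function, and $f_\tau^\bullet$ is a section of a closed proper L-convex function.*

(ii) *If $\tau$ is transcendental, then neither representation exists.*

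*Proof.* See Section 4.6. □

The function $f_\tau$ is strongly convex and $f_\tau^\bullet$ has a Lipschitz gradient. So neither hypothesis of Theorem 1.1 can be dropped, even for finite functions of two variables. We do not settle the case of general algebraic $\tau$.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

Let $f\in\mathcal C(\mu,\kappa\mu)$, and put $c=\mu/(1-\lambda^2)>\kappa\mu$. Define

$$Q(\xi,x)=\frac c2\bigl(|\xi|^2-2\lambda\,\xi\cdot x+|x|^2\bigr)=\frac{nc}2\,\mathbb E\bigl[(\xi\cdot\Theta-x\cdot\omega_J)^2\bigr],$$

where the second equality follows from (3.2).

**Lemma 4.1.** *There is a finite convex function $h$ such that $f(x)=\min_\xi\{h(\xi)+Q(\xi,x)\}$ for all $x$.*

*Proof.* Since $c-\mu=c\lambda^2$, the function $R=\frac c2|\cdot|^2-f$ lies in $\mathcal C(c-\kappa\mu,c\lambda^2)$. By (2.1), the function $\xi\mapsto R^\bullet(c\lambda\xi)$ is finite and $c$-strongly convex. Hence

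$$h(\xi)=R^\bullet(c\lambda\xi)-\frac c2|\xi|^2$$

is finite and convex. We have

$$h(\xi)+Q(\xi,x)=R^\bullet(c\lambda\xi)-c\lambda\xi\cdot x+\frac c2|x|^2\ \ge\ \frac c2|x|^2-R(x)=f(x),$$

with equality when $c\lambda\xi=\nabla R(x)$. □

For a Lipschitz function $u:\Omega\to\mathbb R$ and $p\in\mathbb R^m$, put

$$\mathcal E(u,p)=\frac1{|\Omega|}\int_\Omega h(\nabla u)+\frac{nc}2\,\mathbb E\bigl[(u(\Theta)-p_J)^2\bigr],\qquad g(p)=\inf_u\mathcal E(u,p).$$

We first show that $g(p)\ge f(Bp)$. Given $u$, let $\xi$ be the mean of $\nabla u$ over $\Omega$, and let $x=Bp$. The divergence theorem and (3.3) give

$$\xi=n\mathbb E[u(\Theta)\Theta],\qquad x=n\mathbb E[p_J\omega_J].$$

Put $Z=u(\Theta)-p_J$ and $Z_0=\xi\cdot\Theta-x\cdot\omega_J$. By (3.1) and (3.2),

$$n\mathbb E[Z\Theta]=\xi-\lambda x=n\mathbb E[Z_0\Theta],\qquad n\mathbb E[Z\omega_J]=\lambda\xi-x=n\mathbb E[Z_0\omega_J].$$

Thus $\mathbb E[(Z-Z_0)Z_0]=0$, and so $\mathbb E[Z^2]\ge\mathbb E[Z_0^2]$. Together with Jensen's inequality and Lemma 4.1, this yields

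$$\mathcal E(u,p)\ge h(\xi)+Q(\xi,x)\ge f(Bp).$$

In particular, $g$ is finite.

If $u$ is the linear function with slope $\xi$, then $\mathcal E(u,Ax)=h(\xi)+Q(\xi,x)$. Minimizing over $\xi$ gives $g(Ax)\le f(x)$. Since $BA=I$, equality holds.

It remains to prove that $g$ is L-convex. The functional $\mathcal E$ is jointly convex, and it is unchanged when the same constant is added to $u$ and to all $p_i$. Hence $g$ is convex and $g(p+\alpha\mathbf 1)=g(p)$. At almost every point, $\nabla(u\vee v)$ and $\nabla(u\wedge v)$ are $\nabla u$ and $\nabla v$ in some order. Also, $(s,t)\mapsto(s-t)^2$ is submodular. Therefore

$$\mathcal E(u,p)+\mathcal E(v,q)\ge\mathcal E(u\vee v,p\vee q)+\mathcal E(u\wedge v,p\wedge q)\ge g(p\vee q)+g(p\wedge q).$$

Taking infima over $u$ and $v$ completes the proof. □

### 4.2. Proof of Theorem 3.2

Let $\ell=\lceil n\sqrt\kappa\rceil\ge2$. Let $\Theta$ be uniform on the sphere, and let $T$ be its first coordinate. The orthogonal polynomial $P$ of degree $\ell$ for the law of $T$ satisfies the Gegenbauer equation

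$$(1-t^2)P''-(n-1)tP'+\Lambda P=0,\qquad\Lambda=\ell(\ell+n-2).$$

Its zeros $t_j$ are simple, lie in $(-1,1)$, and are symmetric about $0$. Let $\lambda>0$ be the largest zero.

Evaluating the equation and its derivative at $t=1$ gives

$$\frac{P'(1)}{P(1)}=\frac\Lambda{n-1},\qquad\frac{P''(1)}{P'(1)}=\frac{\Lambda-n+1}{n+1}.$$

Consequently,

$$\frac1{1-\lambda}\ge\frac{\sum_j(1-t_j)^{-2}}{\sum_j(1-t_j)^{-1}}=\frac{P'(1)}{P(1)}-\frac{P''(1)}{P'(1)}>\frac{2\Lambda}{n^2-1}>\frac{2\ell^2}{n^2}\ge2\kappa.$$

Hence $1-\lambda^2<2(1-\lambda)<1/\kappa$.

Let $k(t)$ be the multiple of $(P(t)/(t-\lambda))^2$ with $\mathbb E[k(T)]=1$. It is nonnegative and has degree $2\ell-2$. Since $P$ is orthogonal to $P/(t-\lambda)$, we have $\mathbb E[(T-\lambda)k(T)]=0$. By symmetry, every unit vector $\omega$ satisfies

$$\mathbb E[k(\omega\cdot\Theta)]=1,\qquad\mathbb E[k(\omega\cdot\Theta)\Theta]=\lambda\omega.\tag{4.1}$$

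We now choose a rational cubature formula. For $\theta$ on the sphere, let $\Phi(\theta)$ be the vector of all monomials of degree at most $2\ell-1$, including $1$. The moment vector $\mathbb E[\Phi(\Theta)]$ is rational. Since $\Theta$ has full support, this vector lies in the relative interior of the convex hull of the image of $\Phi$. Rational points are dense in the sphere, so the convex hull of their images has the same relative interior. Carathéodory's theorem now gives

$$\mathbb E[\Phi(\Theta)]=\sum_{i=1}^mw_i\Phi(\omega_i),\tag{4.2}$$

with $w_i>0$, rational unit vectors $\omega_i$, and linearly independent $\Phi(\omega_i)$. The weights are the unique solution of a rational linear system, so they are rational.

On the sphere, every polynomial of degree at most $2\ell-1$ is a sum of two homogeneous polynomials of degrees $2\ell-1$ and $2\ell-2$. Since $2\ell+n-2\le3n\sqrt\kappa$, we obtain

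$$m\le2\binom{2\ell+n-2}{n-1}\le2\Bigl(\frac{3en\sqrt\kappa}{n-1}\Bigr)^{n-1}\le2e(3e\sqrt\kappa)^{n-1}\le6(9\sqrt\kappa)^{n-1}.$$

Finally, give $(J,\Theta)$ the joint law $w_i\,k(\omega_i\cdot\theta)\,d\theta$, where $d\theta$ is the uniform probability measure. By (4.1), $J$ has probabilities $w_i$ and $\mathbb E[\Theta\mid J]=\lambda\omega_J$. By (4.2) and (4.1),

$$\sum_iw_ik(\omega_i\cdot\theta)=1,\qquad\sum_iw_ik(\omega_i\cdot\theta)\omega_i=\lambda\theta.$$

So $\Theta$ is uniform and $\mathbb E[\omega_J\mid\Theta]=\lambda\Theta$. □

### 4.3. Proof of Theorem 1.2

Only the M-convex case remains. We round an L-convex representation of the conjugate so that its slopes become integral, and then correct the values by local modifications.

By scaling, assume $f\in\mathcal C(1,\kappa)$. Take the coupling of Theorem 3.2 for $2\kappa$. Its size is at most $6(13\sqrt\kappa)^{n-1}$. Let $q$ be a positive integer with $qA$ and $qB$ integral, and put $\varepsilon=1/(8\kappa)$. We choose a large integer $s\ge3\sqrt n$, and then a multiple $t$ of $q$ with $t\varepsilon nw_iw_j\ge4s$ for all $i,j$.

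*Step 1: rounding the data.* Around each $y\in\mathbb Z^n$, add to $f$ an affine function multiplied by a translate of a fixed smooth cutoff, equal to $1$ near $y$ and supported within distance $1/2$. In this way we obtain $\tilde f$ with

$$\nabla\tilde f(y)\in(q/s)\mathbb Z^n,\qquad st\tilde f(y)=\lceil stf(y)\rceil\qquad(y\in\mathbb Z^n).$$

The Hessian of the perturbation is $O(q/s)$, uniformly in $f$ and $t$. So $s$ can be chosen, depending only on $n$ and $\kappa$, to ensure $\tilde f\in\mathcal C(7/8,9\kappa/8)$. Put

$$r_y=st(\tilde f(y)-f(y))\in[0,1),\qquad p^y=sA\nabla\tilde f(y)\in\mathbb Z^m,\qquad z^y=tB^{\mathrm T}y\in\mathbb Z^m.$$

By (2.1), $\tilde f^\bullet-\frac\varepsilon2|\cdot|^2$ is $2\kappa$-conditioned. Let $g_0$ be its representation from Theorem 3.1. The L-convex function

$$V(p)=\frac n2\operatorname{Var}(p_J)=\frac n2\sum_{i<j}w_iw_j(p_i-p_j)^2$$

satisfies $V(Ax)=|x|^2/2$, and $V(p)\ge|Bp|^2/2$ by Bessel's inequality. Hence $\tilde f^\bullet$ is a retract of $g=g_0+\varepsilon V$ via $(A,B)$. It follows that

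$$st\,g(p/s)-z^y\cdot p\ \ge\ -st\tilde f(y),\tag{4.3}$$

with equality at $p^y$. As $V$ is strictly convex modulo $\mathbf 1$, equality holds only on $p^y+\mathbb R\mathbf 1$.

*Step 2: rounding the function.* Define $G(p)=\lceil st\,g(p/s)\rceil$ on $\mathbb Z^m$. Then $G(p+\mathbf 1)=G(p)$, and for $i\ne j$,

$$G(p+\chi_i+\chi_j)+G(p)-G(p+\chi_i)-G(p+\chi_j)\le2-t\varepsilon nw_iw_j/s\le-2.\tag{4.4}$$

Write $\operatorname{osc}(d)=\max_id_i-\min_id_i$. Let $\overline G$ be the usual piecewise linear extension of $G$. For $p\in\mathbb Z^m$ and $\operatorname{osc}(d)\le1$, the difference $\overline G(p+d)-G(p)$ is the Lovász extension of $S\mapsto G(p+\chi_S)-G(p)$ evaluated at $d$. Convexity and submodularity of a continuous function on $\mathbb R^m$ are local properties. Hence $\overline G$ is L-convex, and its linear pieces have integer gradients.

The function $\operatorname{osc}$ is the Lovász extension of the set function $\sigma$ that equals $0$ at $\emptyset$ and $N$, and $1$ elsewhere. Put

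$$\rho_y(S)=G(p^y+\chi_S)-G(p^y)-z^y(S)-\sigma(S).$$

This function vanishes at $\emptyset$ and $N$, and is submodular by (4.4). It is nonnegative by integrality and the equality case of (4.3). So its Lovász extension $\hat\rho_y$ is nonnegative and L-convex.

*Step 3: restoring the values.* By (3.2) and the strong convexity of $\tilde f$,

$$\operatorname{osc}(p^y-p^{y'})\ge\frac s{\sqrt n}\,|\nabla\tilde f(y)-\nabla\tilde f(y')|\ge2|y-y'|.$$

Thus the open sets $U_y=\{p\mid\operatorname{osc}(p-p^y)<1\}$ are disjoint and form a locally finite family. Define

$$\widetilde G(p)=\overline G(p)+\sum_{y\in\mathbb Z^n}\bigl(r_y-\operatorname{osc}(p-p^y)\bigr)_+.$$

The support of the term indexed by $y$ lies in $U_y$, and on $U_y$ we have

$$\widetilde G(p)-z^y\cdot p=-st\tilde f(y)+\hat\rho_y(p-p^y)+\max\{\operatorname{osc}(p-p^y),r_y\}.\tag{4.5}$$

The last term is L-convex, since

$$\max\{\operatorname{osc}(d),r\}=r+\min_{\alpha\in\mathbb R}\bigl[\max\{d_1-r,\dots,d_m-r,\alpha\}-\min\{d_1,\dots,d_m,\alpha\}\bigr]$$

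is a partial minimum of an L-convex function of $(d,\alpha)$. By locality, $\widetilde G$ is L-convex. It is locally piecewise linear with integer gradients, so all its subdifferentials are integral base polytopes. Moreover $\widetilde G\ge st\,g(\cdot/s)$, so it grows at least quadratically modulo $\mathbf 1$.

Theorem 2.3 now shows that $F=\widetilde G^\bullet/(st)$ restricts to an M-convex function on $\mathbb Z^m$. By (4.5), the convex function $\widetilde G(p)-z^y\cdot p$ is minimized at $p^y$, with value $-st\tilde f(y)+r_y=-stf(y)$. Hence $F(z^y)=f(y)$. If $A^{\mathrm T}z=ty$, then $z\cdot p^y=z^y\cdot p^y$, and so

$$stF(z)\ge z\cdot p^y-\widetilde G(p^y)=stf(y).$$

The theorem follows with $A'=tB^{\mathrm T}$ and $B'=A^{\mathrm T}/t$. □

### 4.4. Proof of Theorem 1.3

We begin with two lemmas, which are also used in Section 4.6. From now on $A$ is an arbitrary matrix, with rows $a_i$.

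**Lemma 4.2.** *Suppose that a finite function is a section, or a retract, of a closed proper L-convex function $g$. Without increasing $m$, we may assume that the $a_i$ are distinct and that $g$ is finite.*

*Proof.* Write $A=EA_0$, where $A_0$ has distinct rows and $E$ duplicates coordinates. Replace $g$ by the L-convex function $g\circ E$, replace $A$ by $A_0$, and in the case of a retract replace $B$ by $BE$. The new effective domain contains the range of $A_0$, on which every $p_j-p_i$ with $i\ne j$ is unbounded above. By Theorem 2.2 this convex domain is dense, so it is the whole space. □

Let $g$ be finite and L-convex. Convolution with nonnegative mollifiers gives smooth L-convex functions $g_\varepsilon$ converging locally uniformly to $g$. Their Hessians have nonpositive off-diagonal entries and zero row sums. Thus

$$\nabla^2g_\varepsilon(p)=\sum_{i<j}c_{ij}(p)(\chi_i-\chi_j)(\chi_i-\chi_j)^{\mathrm T},\qquad c_{ij}(p)\ge0.\tag{4.6}$$

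**Lemma 4.3.** *Let $g$ be finite and L-convex, $z\in\partial g(p)$ and $z'\in\partial g(p')$. If $S=\{i\mid p'_i-p_i>t\}$ for some $t$, then $z'(S)\ge z(S)$.*

*Proof.* For small $\alpha>0$, the vectors $u=\alpha\chi_S$ and $v=p'-p-u$ satisfy $(u_i-u_j)(v_i-v_j)\ge0$ for all $i,j$. By (4.6), $u^{\mathrm T}\nabla^2g_\varepsilon\,v\ge0$ everywhere. Integrating and letting $\varepsilon\to0$, we get $g(p)+g(p')\ge g(p+u)+g(p'-u)$. The subgradient inequalities then give $z'\cdot u\ge z\cdot u$. □

Let $\mathcal H$ be the set of symmetric matrices with spectrum in $[1,\kappa]$. Call $f\in\mathcal C(1,\kappa)$ *rich* if, for each $H$ in a dense subset of $\mathcal H$, it is quadratic with Hessian $H$ on some ball.

Rich functions exist. Let $H_1,H_2,\dots$ be dense in the interior of $\mathcal H$, and put $H_0=\frac{\kappa+1}2I$. Take points $x_j$ at mutual distance at least $3$. Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put

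$$f(x)=\tfrac12x^{\mathrm T}H_0x+\tfrac12\sum_{j\ge1}\eta(\varepsilon_j\log|x-x_j|)\,(x-x_j)^{\mathrm T}(H_j-H_0)(x-x_j).$$

On the unit ball about $x_j$, the Hessian is within $O(\varepsilon_j)$ of the segment $[H_0,H_j]$. So $f$ is rich if the $\varepsilon_j>0$ are small enough.

The function $\kappa f^\bullet$ is then rich as well, since it has Hessian $\kappa H_j^{-1}$ near $\nabla f(x_j)$. By Lemma 2.4 and Theorem 2.1, it suffices to prove the L-convex assertions for every rich $f$. We make the assumptions of Lemma 4.2.

(i) Let $b_i$ be the columns of $B$. The retract property implies $B^{\mathrm T}\nabla f(x)\in\partial g(Ax)$. Take a unit vector $v$ for which the numbers $a_j\cdot v$ are distinct. Among the indices with $b_i\ne0$, choose $i$ with $a_i\cdot v$ largest. The set $S=\{j\mid a_j\cdot v\ge a_i\cdot v\}$ then satisfies $\sum_{j\in S}b_j=b_i$.

Apply Lemma 4.3 at $Ax$ and $A(x+\alpha v)$, where $\alpha>0$ and both $x$ and $x+\alpha v$ lie in a ball on which $f$ is quadratic. By density we get $b_i\cdot Hv\ge0$ for every $H\in\mathcal H$. Choose

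$$H=\tfrac{\kappa+1}2I+\tfrac{\kappa-1}2R,$$

where $R$ is symmetric and orthogonal with $Rv=-b_i/|b_i|$. This gives

$$\frac{b_i\cdot v}{|b_i|}\ge\frac{\kappa-1}{\kappa+1}.$$

Thus almost all of the sphere is covered by at most $m$ caps of angular radius $\arcsin(1/K)$. Each cap lies in a ball of radius $1/K$. Surface area is monotone under inclusion of convex bodies, so each cap has normalized measure at most $K^{-(n-1)}$. Hence $m\ge K^{n-1}$.

(ii) Let $\Pi$ be the set of unit vectors $(a_i-a_j)/|a_i-a_j|$ with $i<j$. By (4.6), the Hessians of $g_\varepsilon\circ A$ lie in the closed cone generated by the matrices $\pi\pi^{\mathrm T}$, $\pi\in\Pi$. Pass to the limit against nonnegative test functions. Since $f$ is rich, this cone contains $\mathcal H$.

Write $H\in\mathcal H$ as $\sum_\pi c_\pi\pi\pi^{\mathrm T}$ with $c_\pi\ge0$. Then $\sum c_\pi=\operatorname{tr}H$ and $\sum c_\pi\,\pi^{\mathrm T}H^{-1}\pi=n$. So some $\pi\in\Pi$ satisfies

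$$\pi^{\mathrm T}H^{-1}\pi\le n/\operatorname{tr}H.\tag{4.7}$$

Let $D$ be diagonal, with $\lfloor n/2\rfloor$ entries equal to $1$, as many equal to $\kappa$, and one entry $(\kappa+1)/2$ if $n$ is odd. Take $H=UDU^{\mathrm T}$ with $U$ a uniformly random orthogonal matrix. The formula for the volume of an ellipsoid gives

$$\mathbb E\bigl[(\pi^{\mathrm T}H^{-1}\pi)^{-n/2}\bigr]=(\det D)^{1/2}.$$

By Markov's inequality, a fixed $\pi$ satisfies (4.7) with probability at most

$$(\det D)^{1/2}(n/\operatorname{tr}D)^{n/2}=K^{-\lfloor n/2\rfloor}.$$

Therefore $m^2\ge|\Pi|\ge K^{\lfloor n/2\rfloor}$. □

### 4.5. Proof of Theorem 3.4

Assume (a) or (b). Then $C$ is the inverse image, under a linear map, of an effective domain $D$ as in Theorem 2.2. Near each of its points, the convex set $D$ coincides with a polytope, namely the convex hull of the simplices in that theorem. So $C$ coincides with a polyhedron near each of its points. By compactness, $C$ has finitely many extreme points, and (c) follows.

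Assume (c). We first extend $f|_C$ to a well-conditioned function. Let $\eta$ be a smooth cutoff, compactly supported in the given neighborhood and equal to $1$ on an open set $U\supseteq C$. Choose finitely many closed balls containing $C$, with centers $x_j$ and radii $R_j$, whose intersection $C'$ lies in $U$. The function

$$\psi(x)=\sum_j(|x-x_j|-R_j)_+^2$$

is convex, vanishes on $C'$, and has a Lipschitz gradient.

Fix a compact neighborhood $C''\subseteq U$ of $C'$. The Hessian of $\eta f$ is bounded everywhere and uniformly positive definite on $C''$. The Hessian of $\psi$ is uniformly positive definite almost everywhere outside $C''$. Hence, for large $T$, the function $\tilde f=\eta f+T\psi$ is $\kappa$-conditioned for some $\kappa$. It agrees with $f$ on $C$.

By Theorem 1.1, $\tilde f$ is a section of a function of each class. So is the indicator of a half-space $a\cdot x\le b$. For the L-convex class, evaluate the indicator of $\{p_1-p_2\le b\}$ at $(a\cdot x,0)$. For the M-convex class, evaluate the indicator of $\{z_1+z_2=0,\ z_1\le b\}$ at $(a\cdot x,-a\cdot x)$. Both classes are closed under sums in disjoint sets of variables. Stacking the matrices therefore represents $\tilde f+\delta_C$, which proves (a) and (b). □

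### 4.6. Proof of Theorem 3.5

Write $f=f_\tau$, so that $f(y)=\sum_k\varphi(d_k\cdot y)$ with

$$d_1=(1,0),\quad d_2=(0,1),\quad d_3=(1,1),\quad d_4=(1,\tau).$$

The functions $\psi=\varphi^\bullet$ and $f^\bullet$ are finite and grow superlinearly. By [15, Theorem 16.3],

$$f^\bullet(x)=\min\Bigl\{\sum_k\psi(t_k)\Bigm|\sum_kt_kd_k=x\Bigr\}.$$

(i) Consider the finite L-convex function on $\mathbb R^4$ given by the bridge network

$$\begin{aligned}g(p)=\tfrac12\inf_{q\in\mathbb R^4}\Bigl[\,&\psi(p_1-q_1)+\psi(q_3-p_3)+\psi(p_2-q_2)+\psi(q_4-p_4)\\&+\psi(\tfrac{q_1-q_4}2)+\psi(\tfrac{q_2-q_3}2)+\psi(\tfrac{q_1-q_2}2)+\psi(\tfrac{q_4-q_3}2)\Bigr].\end{aligned}$$

Let $p=(x_1,x_2,-x_1,-x_2)$. Averaging the eight arguments in consecutive pairs gives numbers $t_1,\dots,t_4$ with $\sum t_kd_k=x$. So $g(p)\ge f^\bullet(x)$ by convexity. Conversely, given such numbers, take $q_1=-q_3=t_3+t_4$ and $q_2=-q_4=t_3-t_4$. Both arguments in the $k$th pair then equal $t_k$. Hence $g(p)=f^\bullet(x)$. By [15, Theorem 16.3], $f$ is a projection of the M-convex function $g^\bullet$.

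(ii) By Lemma 2.4 and Theorem 2.1, it suffices to exclude $f^\bullet=g\circ A$ with $g$ closed proper L-convex. Suppose that this holds, with the assumptions of Lemma 4.2. The vectors $\pi_{ij}=a_i-a_j$ span $\mathbb R^2$, since otherwise $f^\bullet$ would be affine along a line.

*Step 1. There is a Lipschitz map $\zeta:\mathbb R^2\to\mathbb R^m$ such that $A^{\mathrm T}\zeta(y)=y$, and $\zeta(y)\in\partial g(Ax)$ for all $x\in\partial f(y)$.*

Add $\varepsilon\sum_{i<j}(p_i-p_j)^2$ to $g_\varepsilon$, which preserves (4.6). Then $\nabla(g_\varepsilon\circ A)$ is a diffeomorphism of $\mathbb R^2$. Let $x_\varepsilon(y)$ be its inverse, and put $\zeta_\varepsilon(y)=\nabla g_\varepsilon(Ax_\varepsilon(y))$. Thus $A^{\mathrm T}\zeta_\varepsilon(y)=y$. When $x$ moves with velocity $v$, the velocities of $\zeta_\varepsilon$ and $y$ are

$$\sum c_{ij}(\pi_{ij}\cdot v)(\chi_i-\chi_j)\qquad\text{and}\qquad\sum c_{ij}(\pi_{ij}\cdot v)\pi_{ij}.$$

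The nonzero vectors $\operatorname{sign}(\pi_{ij}\cdot v)\pi_{ij}$ lie in an open half-plane, and only finitely many such families occur. So $\sum c_{ij}|\pi_{ij}\cdot v|$ is at most a constant, depending only on $A$, times the speed of $y$. The maps $\zeta_\varepsilon$ are therefore uniformly Lipschitz.

For fixed $y$, the points $x_\varepsilon(y)$ stay bounded as $\varepsilon\to0$, because $f^\bullet(x)-x\cdot y$ is coercive. Hence a subsequence of $\zeta_\varepsilon$ converges to a Lipschitz map $\zeta$. For each $y$, the function $g(p)-\zeta(y)\cdot p$ attains its minimum at a point in the range of $A$. At $p=Ax$ it equals $f^\bullet(x)-y\cdot x$, so every $x\in\partial f(y)$ gives a minimizer.

*Step 2. For $S=\{i\mid a_i\cdot d_k>t\}$, the number $\zeta(y)(S)$ depends only on $d_k\cdot y$.*

Let $s$ be a point at which $\partial\varphi(s)$ has length $\gamma>0$, and consider the line $d_k\cdot y=s$. At all but countably many points $y$ of this line, the other three terms of $f$ are differentiable. Fix such a $y$, and let $y'\to y$ along the line. For either sign we can choose $x\in\partial f(y)$ and $x'\in\partial f(y')$ with

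$$x'-x=\pm\gamma d_k+o(1).$$

For $y'$ near $y$, the set $S$ is an upper level set of $A(x'-x)$ in the first case, and of $A(x-x')$ in the second. Lemma 4.3 gives $\zeta(y')(S)=\zeta(y)(S)$. So this Lipschitz function has derivative zero almost everywhere on the line, and is constant there. Such lines are dense, and the claim follows by continuity.

*Step 3.* We finish with an invariant in the spirit of Dehn [5]. At a point where $\zeta$ is differentiable, put $b_i=\nabla\zeta_i$. Then $\sum_ia_ib_i^{\mathrm T}=I$. Let $e_k$ be $d_k$ rotated counterclockwise by a right angle. By Step 2,

$$\sum_{i:\ a_i\cdot d_k=t}b_i\cdot e_k=0\qquad(t\in\mathbb R).\tag{4.8}$$

Since $\tau$ is transcendental, there is a derivation $\mathrm D$ of $\mathbb R$ over $\mathbb Q$ with $\mathrm D\tau=1$. We apply it to vectors coordinatewise. Multiply (4.8) by $\mathrm Dt$ and sum over $t$. With $W=\sum_i(\mathrm Da_i)b_i^{\mathrm T}$, this gives

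$$d_k^{\mathrm T}We_k+(\mathrm Dd_k)\cdot e_k=0\qquad(k=1,\dots,4).$$

For $k\le3$ we have $\mathrm Dd_k=0$. So $e_1,e_2,e_3$ are pairwise nonparallel eigenvectors of the $2\times2$ matrix $W$, which must be scalar. The equation for $k=4$ now reads $(0,1)\cdot(-\tau,1)=0$, a contradiction. □

## References

[1] E. Baldwin and P. Klemperer: Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, **87** (2019), 867–932.

[2] G. Brigati and I. Hartarsky: The normal contraction property for non-bilinear Dirichlet forms. *Potential Analysis*, **60** (2024), 473–488.

[3] R. Chill, D. Hauer and J. Kennedy: Nonlinear semigroups generated by $j$-elliptic functionals. *Journal de Mathématiques Pures et Appliquées*, **105** (2016), 415–450.

[4] F. Cipriani and G. Grillo: Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces. *Journal für die reine und angewandte Mathematik*, **562** (2003), 201–235.

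[5] M. Dehn: Über Zerlegung von Rechtecken in Rechtecke. *Mathematische Annalen*, **57** (1903), 314–332.

[6] J.D. Eshelby: The determination of the elastic field of an ellipsoidal inclusion, and related problems. *Proceedings of the Royal Society of London A*, **241** (1957), 376–396.

[7] K. Fang and H. Fawzi: The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Mathematical Programming*, **190** (2021), 331–360.

[8] S. Fujishige and Z. Yang: A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, **28** (2003), 463–469.

[9] Y. Iwamasa: Towards discrete convex analysis over classical root systems. arXiv:2608.16090 (2026).

[10] T.S. Motzkin and W. Wasow: On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *Journal of Mathematics and Physics*, **31** (1953), 253–259.

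[11] K. Murota: *Discrete Convex Analysis* (SIAM, Philadelphia, 2003).

[12] K. Murota: A survey of fundamental operations on discrete convex functions of various kinds. arXiv:1907.09161 (2019).

[13] K. Murota and A. Shioura: Conjugacy relationship between M-convex and L-convex functions in continuous variables. *Mathematical Programming*, **101** (2004), 415–433.

[14] K. Murota and A. Shioura: Note on the continuity of M-convex and L-convex functions in continuous variables. *Journal of the Operations Research Society of Japan*, **51** (2008), 265–273.

[15] R.T. Rockafellar: *Convex Analysis* (Princeton University Press, Princeton, 1970).

[16] R.T. Rockafellar and R.J.-B. Wets: *Variational Analysis* (Springer, Berlin, 1998).

[17] V. Tchakaloff: Formules de cubatures mécaniques à coefficients non négatifs. *Bulletin des Sciences Mathématiques*, **81** (1957), 123–134.

[18] P. Zipkin: On the structure of lost-sales inventory models. *Operations Research*, **56** (2008), 937–944.
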